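# How Many Efficient Sets Does a Choice Model Have?

Claude

*Autonomous unpublished manuscript*

In single-leg revenue management with customer choice, an optimal policy offers only the "efficient" sets of Talluri and van Ryzin. We ask how many such sets there are when there are $n$ products and the choice model is regular, meaning that adding a product never raises the probability of another outcome. For particular fares there can be $2^{n-1}$ nonempty efficient sets, even with two logit segments. The answer is quite different when the choice probabilities are held fixed and the fares are drawn independently. If the fares are uniform on $[0,1]$, the expected number is at most $n$ for every regular model, counting sets with identical sales once. For regular models in which distinct sets have distinct purchase probabilities, we refine this bound to an identity, which shows that only independent demand attains $n$. If each fare is uniform on an interval whose length is at least a fraction $\sigma$ of its upper end, the bound is $n/\sigma$, and this is asymptotically tight when $1/\sigma$ is an integer. On a network with $d$ legs and independent fares in $[0,1]$ with densities at most $\phi$, the expected number is at most $[e(1+2\phi n)]^d$. Without regularity, it can be exponential on a single leg.

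*Key words:* revenue management; discrete choice theory; efficient sets; smoothed analysis

## 1. Introduction and Overview

A seller with $n$ fare products can make any of $2^n$ offers to an arriving customer. Talluri and van Ryzin (2004) showed that, on a single leg, the seller needs only the offers on the efficient frontier of expected revenue against purchase probability. These efficient sets form a sequence $S_1,\dots,S_m$, and the optimal policy moves along it as capacity and time run out. The number $m$ therefore measures the complexity of optimal control. Talluri and van Ryzin remark that $m$ is typically far smaller than $2^n$, while allowing that it might be exponential in the worst case.

The bounds on $m$ that we know of come from the structure of particular models. Apart from ties, the efficient sets are nested, so that $m\le n$, under independent demand and the multinomial logit (MNL) model (Talluri and van Ryzin 2004). The same holds for the Markov chain model (Feldman and Topaloglu 2017) and for a mixture of independent demand and MNL (Cao et al. 2023). For general regular models, Berbeglia and Joret (2020) analyze the revenue-ordered sets, but these need not be the efficient ones. Liu and van Ryzin (2008) extend efficiency to networks. We know of no nontrivial bound on the number of efficient sets for general random utility models, on one leg or on several.

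Related counts have been studied in other fields. Exponentially many breakpoints occur in parametric integer programs (Carstensen 1983) and in combinatorial contracts (Dütting et al. 2021). Smoothed analysis (Spielman and Teng 2004) asks whether such examples survive noise in the data. It gives polynomial bounds on the expected number of Pareto optima (Beier et al. 2007, Röglin and Teng 2009, Moitra and O'Donnell 2012). Those bounds rely on solutions being binary or bounded integer vectors. Vectors of choice probabilities can be arbitrarily close together, and we show that for unrestricted choice models no polynomial bound holds.

In this paper we show that regularity alone accounts for the small number of efficient sets, provided "typically" refers to the fares. For fixed fares it gives almost no protection: given positive fares with a unique maximum, any sequence of sets meeting three elementary conditions is the efficient sequence of some random utility model. For independent random fares, however, each product adds at most a constant to the expected number of efficient sets, and the constant does not depend on the choice model. For fares uniform on $[0,1]$ the constant is one. On average, then, substitution never produces more efficient sets than independent demand does.

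Two of our tools have antecedents. The main lemma translates the regions in which different sets are optimal until they are disjoint. This idea comes from Ta-Shma's (2015) proof of the isolation lemma, and Friedlander (2026) uses translated normal cones to study stability over 0/1 polytopes. What is new is that regularity makes the translation work for choice probabilities, with no loss however small they are. Our identity uses a change of variables of Kac–Rice type. Sharma (2026) uses a related area formula to bound transition counts in algorithm configuration.

We define the model in §2 and treat fixed fares in §3. Section 4 contains the results for random fares, and §5 extends them to networks. We conclude in §6. The longer proofs are in the appendix.

## 2. Model

Let $N=\{1,\dots,n\}$ be the set of products, and let $r_j\ge0$ be the fare of Product $j$. When $S\subseteq N$ is offered, a customer buys $j$ with probability $P_j(S)$, where $P_j(S)=0$ for $j\in N\setminus S$. We call $P(S)=(P_1(S),\dots,P_n(S))$ the *sales vector* of $S$ and write
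$$Q(S)=\sum_{j\in N}P_j(S),\qquad P_0(S)=1-Q(S),\qquad R(S)=r\cdot P(S).$$

**Definition 1.** A set is *efficient* if, for some $v\ge0$, it solves
$$\max_{S\subseteq N}\ \{R(S)-vQ(S)\}=\max_{S\subseteq N}\ (r-v\mathbf 1)\cdot P(S).\tag{1}$$
We let $m$ denote the number of distinct nonzero sales vectors of efficient sets.

This is the characterization of efficiency in Proposition 1 of Talluri and van Ryzin (2004). Their dynamic program solves (1) in every state, with $v$ equal to the marginal value of capacity. We count sales vectors because adding a product that has no effect on sales should not create a new efficient set.

**Definition 2.** A choice model is *regular* if $P_j(T)\le P_j(S)$ whenever $S\subseteq T$ and $j\in S\cup\{0\}$. A regular model is *tie-free* if the $2^n$ numbers $Q(S)$ are distinct.

In a tie-free model, $P_j(S)\ge Q(S)-Q(S\setminus\{j\})>0$ for $j\in S$, and $m$ is simply the number of nonempty efficient sets. We then index these sets $S_1,\dots,S_m$ by increasing $Q$ and put $S_0=\emptyset$.

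Every random utility model is regular. Our constructions use *ranking-based* models, which are random utility models in which each customer has a list of products and buys the first one offered, if any. The *independent demand* model has $P_j(S)=P_j(\{j\})$ for all $j\in S$.

The following example will serve throughout.

**Example 1.** Let $r_1=2$ and $r_2=\dots=r_n=1$. There are two equally likely MNL segments, business and leisure. Both give weight 1 to the no-purchase option and weight $w_j>0$ to each Product $j\ge2$. Business customers give weight 1 to Product 1, and leisure customers give it weight 0. If $1\in S$ and $W=\sum_{j\in S\setminus\{1\}}w_j$, then
$$2Q(S)=\frac{W}{1+W}+\frac{1+W}{2+W},\qquad 2R(S)=\frac{W}{1+W}+1.\tag{2}$$

We measure the distance between two sets by the sales of the products that they do not share:
$$D(S,T)=\sum_{j\in S\setminus T}P_j(S)+\sum_{j\in T\setminus S}P_j(T).$$
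The next lemma collects the elementary consequences of regularity that we need.

**Lemma 1.** *Let the model be regular and let $x\in\mathbb R^n$.*

(i) *$|Q(T)-Q(S)|\le D(S,T)$. If equality holds, then $P_j(S)=P_j(T)$ for all $j\in S\cap T$.*

(ii) *$\|P(T)-P(S)\|_1\le2D(S,T)$.*

(iii) *Deleting from $S$ all products with $x_j\le0$ does not lower $x\cdot P(S)$. It strictly raises it if some $j$ has $x_j<0$ and $P_j(S)>0$.*

(iv) *If $x_j=\max_i x_i\ge0$ and $j\notin S$, then*
$$x\cdot P(S\cup\{j\})-x\cdot P(S)\ge x_j\,[Q(S\cup\{j\})-Q(S)]\ge0.$$

**Proof.** Let $U=S\cap T$, and let $a$ and $b$ be the two sums defining $D(S,T)$. The numbers $P_j(U)-P_j(S)$, $j\in U\cup\{0\}$, are nonnegative and add up to $a$. Hence $0\le Q(S)-Q(U)\le a$ and $\|P(S)-P(U)\|_1\le2a$. The same holds for $T$ with $b$, which gives both inequalities. If $Q(T)-Q(S)=a+b$, then $a=0$ and $Q(T)-Q(U)=b$, so $P_j(S)=P_j(U)=P_j(T)$ for $j\in U$. The other case of equality is symmetric.

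In (iii), the deleted terms are nonpositive and the remaining terms do not decrease. In (iv), setting $x_0=0$, the left side equals
$$\sum_{i\in S\cup\{0\}}[P_i(S)-P_i(S\cup\{j\})](x_j-x_i).$$
All terms are nonnegative, and we keep the one with $i=0$. □

## 3. Efficient Sets Under Fixed Fares

We first show that a familiar model can have exponentially many efficient sets.

**Proposition 1.** *In Example 1, suppose $w_2,\dots,w_n$ have distinct subset sums. Then every set containing Product 1 is the unique solution of (1) for some $v>0$, and $m=2^{n-1}$.*

**Proof.** By Lemma 1(iv), only sets containing Product 1 are optimal when $v<2$. For $v\ge2$, no nonempty set other than $\{1\}$ is optimal. For $0<v<1$, (2) shows that the derivative of $R-vQ$ in $W$ has the sign of
$$\frac{1-v}{v}-\Big(\frac{1+W}{2+W}\Big)^2,$$
which is strictly decreasing in $W$. Given $S\ni1$, choose $v\in(0,1)$ so that this expression vanishes at the weight of $S$. That weight is then the unique maximizer. □

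Table 1 shows the case $n=3$, in which Product 2 opens, closes and opens again. Its last column is explained in §4.2.

**Table 1.** Efficient sets in Example 1 with $w_2=1$ and $w_3=2$

| $k$ | $S_k$ | $Q(S_k)$ | $R(S_k)$ | Marginal revenue | $\chi_k$ |
|---|---|---|---|---|---|
| 1 | $\{1\}$ | 1/4 | 1/2 | 2 | 1 |
| 2 | $\{1,2\}$ | 7/12 | 3/4 | 3/4 | 5/4 |
| 3 | $\{1,3\}$ | 17/24 | 5/6 | 2/3 | 8 |
| 4 | $\{1,2,3\}$ | 31/40 | 7/8 | 5/8 | 27/8 |

Unique optimality survives small changes in the data, so the example does not depend on equal fares or on a zero weight. With more segments, one can prescribe the whole sequence (see the appendix for a proof).

**Theorem 1.** *Fix fares $r_1>r_2\ge\dots\ge r_n>0$ and distinct nonempty sets $S_1,\dots,S_m$. The following are equivalent.*

(i) *$S_1=\{1\}$, every $S_k$ contains Product 1, and $S_l\not\subseteq S_k$ whenever $l>k$.*

(ii) *These sets, in this order, are the nonempty efficient sets of a tie-free regular model.*

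(iii) *They are, in this order, the nonempty efficient sets of a tie-free ranking-based model.*

Thus utility maximization implies only that the highest fare opens first, that it stays open, and that the seller never moves on to a subset of an earlier offer.

## 4. Efficient Sets Under Random Fares

We now fix the choice probabilities and then draw the fares independently. One may think of $r_j$ as revenue net of commissions and costs, which can vary without affecting what customers choose. The order matters. By Theorem 1, no useful bound is possible if the choice model may depend arbitrarily on the realized fares.

### 4.1. A Linear Bound

The key step is to count the sets that are optimal as the opportunity costs range over a small region. We allow a different cost for each product, which will be needed in §5.

**Lemma 2.** *Let the model be regular and the fares independent. Let $\mathcal C\subset\mathbb R^n$ be nonempty and compact, and let $\kappa\ge0$ satisfy*
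$$|(c-c')\cdot(P(S)-P(T))|\le\kappa D(S,T)\quad\text{for all }c,c'\in\mathcal C\text{ and all }S,T.\tag{3}$$
*Suppose $\Pr(y\le r_j\le y+\kappa)\le q_j$ for all $y\ge\min_{c\in\mathcal C}c_j$. Let $Z(\mathcal C)$ be the number of sales vectors that maximize $(r-c)\cdot P(S)$ for some $c\in\mathcal C$. Then*
$$E[Z(\mathcal C)]\le\prod_{j=1}^n(1+q_j).$$

**Proof.** Write $r_j=F_j^{-1}(u_j)$, where $F_j^{-1}$ is the quantile function of $r_j$ and $u$ is uniform on $(0,1)^n$. Keep one representative set for each sales vector. For a representative $S$, let $E_S$ be the set of $u$ for which $S$ is optimal at some $c\in\mathcal C$. Then $E[Z(\mathcal C)]=\sum_S\operatorname{vol}(E_S)$.

Fix numbers $s_j>q_j$. Let $s^S$ be the vector with entry $s_j$ for $j\in S$ and zero elsewhere. We claim that the translates $E_S+s^S$ are pairwise disjoint.

Suppose instead that $u+s^S=u'+s^T$, with $u\in E_S$, $u'\in E_T$ and $S\ne T$. Let $r,r'$ be the corresponding fares and $c,c'$ the corresponding costs, and put $z=P(S)-P(T)$. Optimality gives $(r-c)\cdot z\ge0\ge(r'-c')\cdot z$. By (3),
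$$(r'-r)\cdot z\le\kappa D(S,T).\tag{4}$$

If $j$ belongs to both sets or to neither, then $r'_j=r_j$. Next, let $j\in S\setminus T$ with $P_j(S)>0$. Then $u'_j=u_j+s_j$, so the fare distribution gives the interval $[r_j,r'_j]$ mass at least $s_j>q_j$. Lemma 1(iii) gives $r_j\ge c_j$, so the hypothesis on $q_j$ forces $r'_j-r_j>\kappa$. In the same way, $r_j-r'_j>\kappa$ if $j\in T\setminus S$ and $P_j(T)>0$. Because $z\neq0$, Lemma 1(ii) gives $D(S,T)>0$. Hence $(r'-r)\cdot z>\kappa D(S,T)$, contradicting (4).

The translates all lie in the box $\prod_j(0,1+s_j)$, so their volumes add up to at most $\prod_j(1+s_j)$. Let $s_j\downarrow q_j$. □

Suppose $r_j$ has a bounded density $f_j$ on $[0,\infty)$. Define
$$\phi_j(v)=\sup_{y\ge v}f_j(y),\qquad K_j=\int_0^\infty\phi_j(v)\,dv.$$
Thus $K_j$ is the area under the smallest nonincreasing function lying above $f_j$. Lemmas 1 and 2 now yield our main bound.

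**Theorem 2.** *For every regular choice model and independent fares with bounded densities,*
$$E[m]\le K_1+\dots+K_n.$$

**Proof.** We may assume the right side is finite. Fix $\delta>0$, and let $Z_k$ be the number of sales vectors that solve (1) for some $v\in[k\delta,(k+1)\delta]$. Consecutive intervals share an optimal vector at their common endpoint. There are $m+1$ optimal vectors in all, including zero. Hence $m\le\sum_{k\ge0}(Z_k-1)$.

By Lemma 1(i), the set $\mathcal C=\{v\mathbf 1:k\delta\le v\le(k+1)\delta\}$ satisfies (3) with $\kappa=\delta$, and we may take $q_j=\delta\phi_j(k\delta)$. Let $\Phi=\sum_j\phi_j$, which is nonincreasing. By Lemma 2 and the inequality $e^t-1\le te^t$,
$$E[m]\le\sum_{k\ge0}\big(e^{\delta\Phi(k\delta)}-1\big)\le e^{\delta\Phi(0)}\Big(\delta\Phi(0)+\int_0^\infty\Phi(v)\,dv\Big).$$
Let $\delta\downarrow0$. □

Evaluating $K_j$ gives the following special cases.

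**Corollary 1.** *Let the model be regular and the fares independent.*

(i) *If each fare has a bounded nonincreasing density on $[0,\infty)$, then $E[m]\le n$.*

(ii) *If $r_j$ is uniform on $[(1-\sigma_j)b_j,\,b_j]$, where $b_j>0$ and $0<\sigma\le\sigma_j\le1$, then $E[m]\le n/\sigma$.*

(iii) *If the fares lie in $[0,1]$ and have densities at most $\phi$, then $E[m]\le\phi n$.*

To illustrate, Example 1 with 30 products and distinct subset sums has more than 500 million efficient sets. If each fare is independently reduced by a uniform amount between 0% and 10%, the expected number is at most 300.

Lemma 2 also covers discrete fares. Suppose the fares are independent integers in $\{1,\dots,B\}$ and no value has probability above $q$. Covering $[0,B]$ by $B+1$ intervals of length less than one gives $E[m]\le(B+1)[(1+q)^n-1]$.

The method of Eisner and Severance (1976) traces the frontier by solving (1) $O(m+1)$ times. Under Corollary 1(ii), an expected $O(n/\sigma)$ assortment problems therefore supply the offers needed for all capacities and horizons. This does not make those problems easy. Assortment optimization is NP-hard even with two MNL segments (Rusmevichientong et al. 2014).

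### 4.2. An Identity for Uniform Fares

For uniform fares we can account exactly for the slack in Theorem 2. In a tie-free model, define the *turnover* of the $k$th step by
$$\chi_k=\frac{D(S_{k-1},S_k)}{Q(S_k)-Q(S_{k-1})}.$$
By Lemma 1(i), $\chi_k\ge1$. If the step only opens products, $1/\chi_k$ is the share of their sales that is new business. Turnover is large when most of those sales are diverted from other products, or when one product replaces another, as in the third row of Table 1.

**Theorem 3.** *Let the model be regular and tie-free, and let the fares be independent and uniform on $[0,1]$. Then*
$$E\Big[\sum_{k=1}^m\chi_k\Big]=n.$$
*Moreover, $E[m]=n$ if and only if the model is the independent demand model.*

The proof is in the appendix. In words, all these models have the same expected total turnover, so substitution within a step is paid for by having fewer steps.

The MNL model with two products, weights $w_1\neq w_2$ and no-purchase weight 1, gives a check. The first step always has turnover 1. The step from $\{1\}$ to $\{1,2\}$ has turnover $1+w_1$. It occurs when $w_1r_1/(1+w_1)<r_2<r_1$, which has probability $1/[2(1+w_1)]$. It therefore contributes $1/2$, as does the step from $\{2\}$, and the total is 2.

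### 4.3. Tightness and the Role of Regularity

Independent demand attains the bound $n$. One might suspect that the factor $1/\sigma$ in Corollary 1(ii) is an artifact, since a nested sequence never has more than $n$ nonempty sets. The next result shows that even its constant is correct (see the appendix for a proof).

**Proposition 2.** *Let $H\ge2$ be an integer and let $0<\eta<1/2$. For all sufficiently large $n$, there are a ranking-based model and independent fares satisfying Corollary 1(ii) with $\sigma=1/H$ for which*
$$E[m]\ge(1-2\eta)\,n/\sigma.$$
*The fare intervals can be taken to have length at least one and to lie in $[0,3H/(2\eta)]$.*

Regularity cannot be replaced by the weaker requirement that $Q(S)$ be increasing in $S$.

**Example 2.** Let $n\ge3$. Put $t(S)=\sum_{j\in S,\,j\ge3}2^{2-j}$ if $2\in S$, and $t(S)=0$ otherwise. If $1\in S$, let
$$P_1(S)=\tfrac12\big(1-t(S)^2/2\big),\qquad P_2(S)=\tfrac12\,t(S).$$
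All other purchase probabilities are zero, so $Q$ is nondecreasing in $S$. When $v\le r_2<r_1$, the objective in (1) is a concave quadratic in $t$ with a positive maximum at $t=(r_2-v)/(r_1-v)$. A set $S\supseteq\{1,2\}$ is therefore efficient whenever $t(S)r_1\le r_2<r_1$. For independent uniform fares on $[0,1]$, this has probability $(1-t(S))/2$. The $2^{n-2}$ distinct values of $t$ average less than $1/2$, so $E[m]\ge2^{n-4}$.

## 5. Networks

Now let there be $d$ legs, with leg–product incidence matrix $A\in\{0,1\}^{d\times n}$, and suppose each product uses at most $L$ legs, where $1\le L\le d$. Following Liu and van Ryzin (2008), a set is efficient if it maximizes $(r-A^{\top}\pi)\cdot P(S)$ for some $\pi\in\mathbb R_+^d$. Let $Z$ be the number of distinct sales vectors of such sets. On a single leg, $Z=m+1$.

**Theorem 4.** *Let the model be regular, and let the fares be independent, lie in $[0,1]$, and have densities at most $\phi$. Then*
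$$E[Z]\le\Big[e\Big(1+\frac{2L\phi n}{d}\Big)\Big]^d\le[e(1+2\phi n)]^d.$$
*If the densities are also unimodal, then for every integer $p\ge1$,*
$$E[Z^p]\le\Big[e\Big(1+\frac{(3^p-1)L\phi n}{pd}\Big)\Big]^{pd}.\tag{5}$$

**Proof.** We first reduce to $\pi\in[0,1]^d$. Replacing each $\pi_i$ by $\min\{\pi_i,1\}$ changes only negative margins $r_j-(A^\top\pi)_j$. It raises them and leaves them nonpositive. By Lemma 1(iii), the optimal value is unchanged, so every optimal set remains optimal.

Divide $[0,1]^d$ into $k^d$ closed cubes of side $1/k$. Within a cube, each cost $(A^\top\pi)_j$ varies by at most $L/k$. By Lemma 1(ii), condition (3) holds with $\kappa=2L/k$. Lemma 2 gives $E[Z]\le k^d\exp(2L\phi n/k)$, and we take $k=\lceil2L\phi n/d\rceil$. The proof of (5) is in the appendix. □

For $L=1$, the first bound is tight up to a factor $C^d$, with $C$ an absolute constant. To see this, let $\phi=6H$ for an integer $H\ge2$, and let $n/d$ be a sufficiently large integer. On each leg, place an independent copy of the model of Proposition 2 with $n/d$ products and $\eta=1/4$, dividing the fares by $\phi$. Let each customer consider one leg, chosen uniformly. The problem separates by leg, so $E[Z]\ge[\phi n/(12d)]^d$.

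The moment bound shows that large counts are rare. On a single leg with unimodal densities, (5) gives $E[m^p]\le(e\,3^p\phi n)^p$. By Markov's inequality,
$$\Pr(m\ge e\,9^p\phi n)\le3^{-p^2},\qquad p=1,2,\dots.$$

Opportunity costs in the exact network dynamic program need not be additive over legs, but the theorem still applies. Call the distinct columns of $A$ *itineraries*.

**Corollary 2.** *Under the assumptions of the first part of Theorem 4, suppose there are $I$ itineraries. The expected number of sales vectors that are optimal in some state of the dynamic program, over all capacities and horizons, is at most $[e(1+2\phi n/I)]^I$.*

**Proof.** Let $V_t$ be the value function and $A_j$ the $j$th column of $A$. With capacity $y$ and $t$ periods remaining, an optimal offer maximizes $(r-c)\cdot P(S)$ over sets of available products, where $c_j=V_{t-1}(y)-V_{t-1}(y-A_j)\ge0$. Put $c_j=2$ for unavailable products. By Lemma 1(iii), the offer is then optimal among all sets. Because $c_j$ depends only on the itinerary of $j$, Theorem 4 applies with itineraries in place of legs and $L=1$. □

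Finally, the proofs of Lemma 2 and Theorems 2 and 4 never add a product to an offer set. They therefore remain valid when offers are restricted to a fixed family that is closed under taking subsets, as with a limit on the number of fares displayed.

## 6. Conclusion

Whether there are few efficient sets depends on the fares much more than on the form of a regular choice model. Two logit segments can make half of all sets efficient. Yet for any fixed regular model, independent noise of fixed relative size in the fares makes the expected number linear on a single leg. On a network with a fixed number of legs, bounded fares with bounded densities make it polynomial. Nested models have at most $n$ nonempty efficient sets, and with uniform fares every regular model meets that bound on average.

Two questions remain. One is to find conditions under which similar bounds hold when the choice probabilities respond to the perturbed fares. The other is whether Theorem 3 has a network counterpart, which might determine the right dependence on $L$ in Theorem 4.

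## Appendix. Proofs

**Proof of Theorem 1.** Clearly (iii) implies (ii).

Assume (ii). For $v<r_1$, Lemma 1(iv) shows that every optimal set contains Product 1. For $v>r_2$, Lemma 1(iii) shows that no optimal set contains another product. Thus $\{1\}$ is efficient, and every nonempty efficient set contains it. Because $Q$ is strictly increasing under inclusion, (i) follows.

Now assume (i). We construct a model in four steps.

*Step 1: Two set functions.* For $S\ni1$, define
$$\ell(S)=n\max\{k:S_k\subseteq S\}+|S|,\qquad g(S)=\varepsilon^{\ell(S)},$$
where $0<\varepsilon<1$. The function $\ell$ is strictly increasing under inclusion. By (i), $\ell(S_k)=nk+|S_k|$, so $g(S_1)>\dots>g(S_m)$. Let $\psi(S)=-g(S)^2$ if $S$ is one of the $S_k$, and $\psi(S)=-1$ otherwise.

By Möbius inversion, there are numbers $\alpha_J$ and $\beta_J$, for $J\subseteq N\setminus\{1\}$, such that
$$g(S)=\sum_{J\cap S=\emptyset}\alpha_J,\qquad\psi(S)=\sum_{J\cap S=\emptyset}\beta_J\qquad(S\ni1).$$
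Here $\alpha_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}g(N\setminus J')$. The term $J'=J$ has a strictly smaller exponent than every other term, so we can fix $\varepsilon$ with all $\alpha_J>0$. (This step is akin to the representation of orders by belief functions in Wong et al. 1991.)

*Step 2: The customers.* Let $c_j=r_1-r_j\in(0,r_1)$ for $j\ge2$. For each nonempty $J=\{j_1<\dots<j_p\}$, create a segment with the following lists and masses:

- $(j_1,\dots,j_i,1)$ with mass $\alpha_Jr_1(1/c_{j_i}-1/c_{j_{i+1}})$, for $1\le i<p$;
- $(j_1,\dots,j_p,1)$ with mass $\alpha_J(r_1/c_{j_p}-1)+\eta\beta_J$;
- $(j_1,\dots,j_p)$ with mass $\alpha_J-\eta\beta_J$.

For $J=\emptyset$, give the list $(1)$ mass $1+\eta\beta_\emptyset$ and the empty list mass $\alpha_\emptyset-\eta\beta_\emptyset$. Masses of the first kind are nonnegative. Fix $\eta>0$ small enough that all the others are positive. Normalizing the masses does not affect (1), so we leave them unnormalized in the next step.

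*Step 3: The optimal sets.* Offer $S\ni1$, and compare the revenue from segment $J$ with its value if every member paid $r_1$. Suppose $j_i$ is the first element of $J$ in $S$. Then mass $\alpha_Jr_1/c_{j_i}$ buys $j_i$ and the rest buys Product 1, so the shortfall is $r_1\alpha_J$. If instead $J\cap S=\emptyset$, then mass $\alpha_J-\eta\beta_J$ leaves and the rest buys Product 1, so the shortfall is $r_1(\alpha_J-\eta\beta_J)$. Summing over $J$, we obtain constants $C_1,C_2$ with
$$R(S)=C_1+\eta r_1\psi(S),\qquad Q(S)=C_2-g(S)+\eta\psi(S).$$

Let $0\le v<r_1$. Only sets containing Product 1 can be optimal, by Lemma 1(iv) and the positive mass on the list $(1)$. Problem (1) is therefore equivalent to maximizing $\psi(S)+t\,g(S)$, where $t=v/[\eta(r_1-v)]$ increases from 0 to $\infty$ with $v$.

A set outside the sequence is strictly worse than $S_1$, since it has smaller $\psi$ and smaller $g$. Within the sequence the objective is $-g^2+tg$, so $S_k$ is the unique optimum at $t=2g(S_k)$. These values of $t$ decrease in $k$. Hence later sets are uniquely optimal at smaller $v$ and have larger $Q$.

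At $v=r_1$, every set containing some $j\ge2$ has a negative objective, because the list $(j)$ has positive mass. Thus every nonempty set outside the sequence is strictly suboptimal throughout $[0,r_1]$.

*Step 4: Removing ties.* Mix the normalized model with weight $\gamma$ on the independent demand model $P_j(\{j\})=2^{-j}$, which is ranking-based and tie-free. For $S\ne T$, the difference $Q(S)-Q(T)$ is affine in $\gamma$ and nonzero at $\gamma=1$. The mixture is therefore tie-free for all but finitely many $\gamma$. By compactness of $[0,r_1]$, the strict conclusions of Step 3 persist for small $\gamma$. For $v>r_1$, only $\emptyset$ is optimal. This proves (iii). □

**Proof of Theorem 3.** The case $n=1$ is immediate, so let $n\ge2$. Call a set *optimal at $x$* if it maximizes $x\cdot P(S)$.

*Step 1: Triple ties are negligible.* No three sales vectors are collinear. Indeed, suppose $P(U)$ lies strictly between $P(S)$ and $P(T)$. Comparing supports gives $U=S\cup T$, so $Q(U)\ge\max\{Q(S),Q(T)\}$. But $Q(U)$ lies strictly between these two distinct numbers, a contradiction. Consequently, the vectors $x$ at which three sets are optimal lie in finitely many subspaces of codimension two. Almost every line with a given direction avoids them.

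*Step 2: Crossing in the direction $\mathbf 1$.* For each pair with $Q(S)<Q(T)$, put $z=P(T)-P(S)$. Let $W_{ST}$ be the set of $x$ at which $S$ and $T$ are the only optimal sets. It is a relatively open, possibly empty, cone in the hyperplane $z^\perp$. Let $\mu$ be surface measure on $z^\perp$ divided by $\|z\|_2$, and define
$$\omega_{ST}(v)=\mu\{x\in W_{ST}:x+v\mathbf 1\in[0,1]^n\}.$$

By Step 1, for almost every $r$, the sets $S$ and $T$ are consecutive in $S_0,\dots,S_m$ exactly when $r-v\mathbf 1\in W_{ST}$ for some $v\in[0,1]$. The map $(x,v)\mapsto x+v\mathbf 1$ is a linear bijection from $z^\perp\times\mathbb R$ to $\mathbb R^n$. Its Jacobian with respect to $\mu\times dv$ is $\mathbf 1\cdot z$. Hence
$$\Pr(S,T\text{ consecutive})=[Q(T)-Q(S)]\int_0^1\omega_{ST}(v)\,dv.\tag{A.1}$$
Multiplying by the turnover and summing over pairs, we get
$$E\Big[\sum_k\chi_k\Big]=\sum_{j=1}^n\int_0^1\sum_{(S,T):\,j\in S\triangle T}|P_j(T)-P_j(S)|\,\omega_{ST}(v)\,dv,\tag{A.2}$$
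where $\triangle$ denotes symmetric difference.

*Step 3: Crossing in the direction of one fare.* Fix $j$ and $v\in(0,1)$. We show that the integrand in (A.2) equals one. If $j\in S\triangle T$, then $z_j\ne0$. Deleting coordinate $j$ is then injective on $z^\perp+v\mathbf 1$, with Jacobian $|z_j|$ with respect to $\mu$. So $|z_j|\,\omega_{ST}(v)$ is the volume of the projection of $(W_{ST}+v\mathbf 1)\cap[0,1]^n$. It suffices to show that these projections partition $[0,1]^{n-1}$ up to a null set.

Fix all fares other than $r_j$ in $[0,1]$. The best value of (1) among sets containing $j$ is continuous and strictly increasing in $r_j\in\mathbb R$, with range $\mathbb R$. The best value among the other sets is constant. The two values agree at exactly one fare $r_j=\theta$. Lemma 1(iii) gives $\theta\ge v$. Lemma 1(iv), applied at $r_j=1$, gives $\theta\le1$.

By Step 1, for almost every choice of the other fares, exactly two sets are optimal at $r_j=\theta$, and exactly one of them contains $j$. Such a tie can occur at no other value of $r_j$. The projections therefore form a partition, and (A.2) equals $n$.

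*Step 4: The case of equality.* Under independent demand, almost surely the nonempty efficient sets consist of the $k$ highest fares, $k=1,\dots,n$. Thus $m=n$.

In any other model, regularity gives $P_j(N)<P_j(\{j\})$ for some $j$. The vector $P(N)$ is a vertex of the convex hull of the sales vectors, because it uniquely maximizes $Q$. It does not maximize coordinate $j$, so some edge joins it to a vertex $P(S)$ with $P_j(S)>P_j(N)$. In particular $j\in S$, and Lemma 1(i) gives $D(S,N)>Q(N)-Q(S)$.

By Step 1, this edge contains no other sales vector, so $W_{SN}$ is nonempty. Being a relatively open cone, it has positive measure within $\|x\|_\infty<1/4$. Hence $\omega_{SN}(v)>0$ for $1/4<v<3/4$. By (A.1), a step with turnover greater than one occurs with positive probability. Therefore $E[m]<n$. □

**Proof of Proposition 2.** The idea is that each time a group of cheap products closes, its customers make the main products worth reopening.

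Let $M=H/\eta$, $\rho_{-1}=1$, and
$$\rho_i=\frac{H-1+\eta-i}{M-i},\qquad i=0,\dots,H-1.$$
Then $\eta\ge\rho_0>\dots>\rho_{H-1}>0$. For an integer $B$ to be chosen independently of $n$, use the following products:

- groups $G_1,\dots,G_{H-1}$ of $B$ products each, with fares in $G_i$ uniform on $[i-1,i]$;
- $B$ premium products, with fares uniform on $[M/2,3M/2]$;
- $n-HB$ main products, with fares uniform on $[H-1,H]$.

These intervals have the stated properties, and premium fares exceed $H$. Call the first two kinds of product *auxiliary*.

Give the list $(a)$ mass 1 for each auxiliary product $a$. For each main product $j$ and each premium product $a$, give the list $(j,a)$ mass $\varepsilon/B$. For each main product $j$ and each $i=0,\dots,H-1$, give mass $\varepsilon(1/\rho_i-1/\rho_{i-1})$ to a list that runs through $G_1\cup\dots\cup G_i$ and ends with $j$. Up to normalization, the objective in (1) is
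$$\sum_{a\in S\text{ auxiliary}}(r_a-v)+\varepsilon F(S,v),$$
where $F$ does not depend on $\varepsilon$. Fix the fares and a value $v$ different from all auxiliary fares. For small $\varepsilon$, an optimal set contains exactly those auxiliary products with $r_a>v$.

Let $\bar M$ be the average premium fare. Let $h_i$ be the highest fare in $G_{i+1}$ for $i<H-1$, and let $h_{H-1}=H$. For $v\in(i,h_i)$, the groups $G_1,\dots,G_i$ are closed and the next group, if there is one, has an open product. The mass reaching main product $j$ is then $\varepsilon/\rho_i$. No list contains two main products, so opening $j$ changes the objective by
$$\varepsilon\big[(r_j-v)/\rho_i-(\bar M-v)\big].$$
This is positive exactly when $r_j>\theta_i(v)$, where $\theta_i(v)=v+\rho_i(\bar M-v)$ is strictly increasing in $v$.

Let $Y$ be the number of pairs $(i,j)$ with $\theta_i(i)<r_j<\theta_i(h_i)$. Each such pair has a switching point $v\in(i,h_i)$ with $\theta_i(v)=r_j$, and these points are almost surely distinct. Surround them by disjoint small intervals whose endpoints are not auxiliary fares. For all sufficiently small $\varepsilon$, the optimal sets at the two ends of each interval are unique and different. The optimal value of (1) then has a kink in each interval. Thus $\liminf_{\varepsilon\downarrow0}m\ge Y$ almost surely.

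As $B\to\infty$, we have $\bar M\to M$ and $h_i\to i+1$ in probability. Hence
$$\theta_i(i)\to H-1+\eta,\qquad\theta_i(h_i)\to H+\eta-\rho_i\ge H.$$
The probability that a given pair is counted in $Y$ therefore tends to $1-\eta$. Fix $B$ so that it is at least $1-3\eta/2$ for every $i$. For large $n$,
$$E[Y]\ge(1-3\eta/2)H(n-HB)>(1-2\eta)Hn.$$
By Fatou's lemma, some fixed $\varepsilon>0$ gives $E[m]\ge(1-2\eta)Hn$. □

**Proof of (5).** Use the cubes from the proof of Theorem 4, with $\kappa=2L/k$. Let $Z_b$ count the sales vectors that are optimal somewhere in cube $b$. Then $Z^p\le\sum Z_{b_1}\cdots Z_{b_p}$, where the sum is over all $k^{pd}$ sequences of cubes. Fix one such sequence.

Choose $\kappa'>\kappa$ and put $\kappa_i=3^{p-i}\kappa'$. Then
$$\kappa_i-2\sum_{l>i}\kappa_l=\kappa',\qquad\bar s:=\sum_i\kappa_i=\tfrac12(3^p-1)\kappa'.$$
For a sequence $\mathbf S=(S^1,\dots,S^p)$ of representative sets, let $E_{\mathbf S}$ be the set of fare vectors for which each $S^i$ is optimal somewhere in $b_i$. Put $s^{\mathbf S}=\sum_i\kappa_i\mathbf 1_{S^i}$, where $\mathbf 1_S$ is the indicator vector of $S$.

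The translates $E_{\mathbf S}+s^{\mathbf S}$ are disjoint. Otherwise, $r+s^{\mathbf S}=r'+s^{\mathbf T}$ for some $\mathbf S\neq\mathbf T$, $r\in E_{\mathbf S}$ and $r'\in E_{\mathbf T}$. Let $i$ be the first index with $S^i\ne T^i$, and write $z=P(S^i)-P(T^i)$ and $D=D(S^i,T^i)>0$. By Lemma 1(ii),
$$(r'-r)\cdot z\ge\kappa_iD-\sum_{l>i}\kappa_l\|z\|_1\ge\kappa'D.$$
But optimality in cube $b_i$ gives $(r'-r)\cdot z\le\kappa D$, as in (4). This is a contradiction.

Changing variables in each translate, we obtain
$$E[Z_{b_1}\cdots Z_{b_p}]=\sum_{\mathbf S}\Pr(r\in E_{\mathbf S})\le\prod_{j=1}^n\int_{\mathbb R}\sup_{0\le s\le\bar s}f_j(y-s)\,dy.$$
By unimodality, each nonempty set $\{f_j>t\}$ with $t>0$ is an interval, and taking the supremum lengthens it by $\bar s$. These sets are empty for $t\ge\phi$, so each integral is at most $1+\phi\bar s$. Letting $\kappa'\downarrow\kappa$ gives
$$E[Z^p]\le k^{pd}\exp\big((3^p-1)L\phi n/k\big).$$
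Take $k=\lceil(3^p-1)L\phi n/(pd)\rceil$. □
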